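# A SHORT PROOF OF THE FORECAST HORIZON THEOREM FOR MONOTONE NONHOMOGENEOUS MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted nonhomogeneous Markov decision processes with finitely many states and actions. The feasible state-action pairs form a lattice, rewards have increasing differences, transitions depend only on the action and increase stochastically with it, and two constant forecasts have extreme marginal values. Under these hypotheses and a concavity condition, Cheevaprawatdomrong, Schochetman, Smith and Garcia proved that their algorithm finds a forecast horizon whenever one exists, even if the optimal first policy is not unique. We give a self-contained proof of this theorem from two elementary lemmas and a comparison of actions at one fixed horizon. The proof also shows that the algorithm stops at the *least* forecast horizon, and that it is correct without concavity. Concavity is needed only for the further conclusion that every policy between the two computed ones is optimal.

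*Mathematics Subject Classification.* Primary 90C40; Secondary 90C39.

*Key words and phrases.* Forecast horizon, nonhomogeneous Markov decision process, marginal value, well-posedness.

## 1. Introduction and Preliminaries

An infinite horizon Markov decision process (MDP) with time-varying data is specified by infinitely many numbers, and a planner can forecast only finitely many of them. The planner therefore looks for a *forecast horizon*: a number $N$ such that some first-period policy is optimal for every admissible continuation of the first $N$ periods of data. A problem that has such a horizon is called *well-posed*. Ties cause the difficulty, since an arbitrarily remote change in the data may break a tie one way or the other.

Cheevaprawatdomrong, Schochetman, Smith and Garcia (2007), hereafter CSSG, overcame this difficulty for a class of monotone MDPs. Their algorithm solves two $N$-period problems with extreme salvage values and compares the first-period policies. Their main theorem (Theorems 6.6 and 6.7; we use the numbering of the November 2005 manuscript) says that, under Assumptions 1–7 below, the algorithm stops at a forecast horizon for every well-posed problem.

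In this paper we give a short proof of that theorem. The original proof, the only one known to us, establishes supermodularity jointly in horizon, state and action, and applies the lattice programming theorems of Topkis (1998). It then proves that extreme finite horizon strategies converge to strongly optimal ones, and uses concavity to carry optimality to the limit. We instead compare action values at a single horizon. An action that is optimal under the lower extreme forecast is at least as good as every smaller action, whatever the future holds. An action that is optimal under the upper extreme forecast is at least as good as every larger one. When the stopping test is met, these two statements together cover all actions. No convergence of policies is involved, and the only outside result used is finite horizon backward induction. Under Assumptions 1–6 alone, the argument shows that the stopping test holds at $N$ if and only if $N$ is a forecast horizon.

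Stopping rules for nonhomogeneous MDPs have a long history; see Chand et al (2002) for a bibliography. The rule of Bes and Lasserre (1986) terminates when the optimal first policy is unique. Bean et al (1992) and Neustroev et al (2019) test a candidate horizon by solving a mathematical program. Lortz et al (2015) characterize finite detectability of an optimal first decision in a broad infinite horizon optimization framework, with an algorithm of their own.

The idea of trapping the true problem between two extreme ones is also old. Morton (1978) obtained monotone upper and lower bounds on relative costs and policies for nonstationary inventory problems, and Garcia and Smith (2000) detected forecast horizons through monotonicity in a forecast index. Closest in form to our Theorem 4.1 is a result of Prat et al (2024), who characterize forecast horizons in deterministic energy storage scheduling, ties included, by two extreme terminal conditions.

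The model, the extreme forecasts and the algorithm used here belong to CSSG, as does the idea of testing well-posedness against those forecasts. Our Lemma 3.1 is the inductive step of their Theorem 3.3(iii), and is a special case of Topkis's principle that maximization preserves supermodularity. Lemma 3.2 plays the role of their Lemma 4.7. We prove both directly. Our contribution is the direct passage from these two facts to the theorem, and the sharper statement that results.

Section 2 sets out the model and its hypotheses. Section 3 contains the two lemmas, and section 4 the theorem and the algorithm. Section 5 specializes the stopping test to asset selling.

### Two Asset Selling Problems with a Tie

A seller receives one independent offer per period and discounts by $3/4$. In problem A, the offers $0,1,2$ are equally likely and waiting is free. In problem B, the offers $1,2$ are equally likely and waiting costs $1/8$ per period. In both, the seller is indifferent between accepting and rejecting an offer of $1$. Now allow the offer distribution on $\{0,1,2\}$ and the nonnegative waiting cost to change arbitrarily after period $N$. We show in section 5 that A has no forecast horizon, whereas $N=1$ is a forecast horizon for B. A stopping rule that solves every well-posed problem must tell these two ties apart.

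## 2. Problem Formulation and Assumptions

The state space is a finite set of integers $S=\{l,\dots,u\}$. The actions available in state $i$ form a nonempty finite set $D_i$ of consecutive integers. Policies are the elements of $D=\prod_{i\in S}D_i$, ordered componentwise, and a strategy is a sequence of policies. Put $L=\{(i,k):i\in S,\ k\in D_i\}$ and fix a discount factor $0<\alpha<1$. Throughout, "increasing" is meant in the weak sense and $\|\cdot\|$ is the maximum norm.

A *period forecast* $e=(p,\rho)$ consists of a reward function $\rho:L\to\mathbb R$ and probabilities $p(i,j;k)$ of moving from $i$ to $j$ under action $k$. We are given a nonempty set $F$ of admissible period forecasts. The seven assumptions below are those of CSSG, with the same numbers. Assumptions 2–4 apply to every member of $F$.

**Assumption 1.** $L$ is a sublattice of $\mathbb Z^2$. That is, if $(i,k),(i',k')\in L$ with $i<i'$ and $k>k'$, then $(i,k'),(i',k)\in L$.

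**Assumption 2.** $\rho$ has increasing differences. That is, for $i,i',k,k'$ as in Assumption 1,
$$\rho(i',k')-\rho(i,k')\le\rho(i',k)-\rho(i,k).$$

**Assumption 3.** $p(i,j;k)$ does not depend on $i$. We write it as $p(j;k)$.

**Assumption 4.** Transitions increase stochastically with the action. That is, $\sum_j z(j)p(j;k)$ is increasing in $k$ for every increasing $z:S\to\mathbb R$.

**Assumption 5.** The class $\Phi$ of *forecasts* consists of all sequences $\theta=(\theta_n)_{n\ge1}$, with $\theta_n=(p_n,\rho_n)\in F$, for which $\sum_n\alpha^{n-1}\|\rho_n\|<\infty$.

In particular, $\Phi$ contains every eventually constant sequence in $F$, and it contains the tails $\theta^{(n)}=(\theta_n,\theta_{n+1},\dots)$ of its members. Let $v(\theta)\in\mathbb R^S$ be the vector of optimal expected discounted rewards under $\theta$, indexed by the initial state. For $e=(p,\rho)\in F$ and $x\in\mathbb R^S$, set
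$$f_e^x(i,k)=\rho(i,k)+\alpha\sum_{j\in S}x(j)p(j;k),\qquad (T_ex)(i)=\max_{k\in D_i}f_e^x(i,k).$$

We recall why value iteration converges. By backward induction, $T_{\theta_1}\cdots T_{\theta_n}x$ is the optimal value of the $n$-period problem with salvage vector $x$. The reward of any strategy in that problem differs from its infinite horizon reward by at most $\alpha^n\|x\|+\sum_{m>n}\alpha^{m-1}\|\rho_m\|$, which tends to zero. Hence
$$v(\theta)=\lim_{n\to\infty}T_{\theta_1}\cdots T_{\theta_n}x\qquad\text{for every }x\in\mathbb R^S.\tag{2.1}$$
Since each $T_e$ is continuous, it follows that $v(\theta)=T_{\theta_1}v(\theta^{(2)})$. The first-period action values are
$$f(\theta;i,k)=f_{\theta_1}^{\,v(\theta^{(2)})}(i,k).$$
The set $\Omega_1(\theta)$ of *first-period optimal policies* consists of those $d\in D$ for which $d(i)$ maximizes $f(\theta;i,\cdot)$ for every $i$.

Write $x\preceq y$ if $y-x$ is increasing on $S$, that is, if no marginal value $x(i)-x(i-1)$ exceeds the corresponding marginal value of $y$. This relation is transitive and is preserved under limits.

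**Assumption 6.** There are $\underline e,\bar e\in F$ such that the values $\underline w=v(\underline e,\underline e,\dots)$ and $\bar w=v(\bar e,\bar e,\dots)$ satisfy
$$\underline w\preceq T_e\underline w\quad\text{and}\quad T_e\bar w\preceq\bar w\qquad\text{for all }e\in F.$$

CSSG state this in terms of the values of $(e,\underline e,\underline e,\dots)$ and $(e,\bar e,\bar e,\dots)$, which are $T_e\underline w$ and $T_e\bar w$.

Now fix $\phi\in\Phi$. For $N\ge1$, let $\Phi^N(\phi)$ be the set of forecasts in $\Phi$ that agree with $\phi$ in periods $1,\dots,N$. It contains
$$\underline\phi^N=(\phi_1,\dots,\phi_N,\underline e,\underline e,\dots)\quad\text{and}\quad\bar\phi^N=(\phi_1,\dots,\phi_N,\bar e,\bar e,\dots).$$
Denote their first-period action values by $\underline f^N$ and $\bar f^N$. Then
$$\underline f^N=f_{\phi_1}^{\,x}\ \text{ with }x=T_{\phi_2}\cdots T_{\phi_N}\underline w,\qquad \bar f^N=f_{\phi_1}^{\,y}\ \text{ with }y=T_{\phi_2}\cdots T_{\phi_N}\bar w,\tag{2.2}$$
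where an empty product of operators is the identity. These are the first-period action values of the $N$-period problems with salvage vectors $\underline w$ and $\bar w$, which CSSG call $\underline f_1^N$ and $\bar f_1^N$. Let $\underline\gamma^N(i)$ be the largest maximizer of $\underline f^N(i,\cdot)$, and let $\bar\lambda^N(i)$ be the smallest maximizer of $\bar f^N(i,\cdot)$.

**Assumption 7.** (i) Each $\underline f^N(i,\cdot)$ is concave on $D_i$. (ii) Each $\bar f^N(i,\cdot)$ is concave on $D_i$.

**Definition (forecast horizon, well-posedness).** *The integer $N\ge1$ is a forecast horizon for $\phi$ if $\bigcap_{\theta\in\Phi^N(\phi)}\Omega_1(\theta)\ne\emptyset$. The forecast $\phi$ is well-posed if it has a forecast horizon.*

## 3. Monotonicity of Marginal Values

In this section we show that every forecast in $\Phi^N(\phi)$ lies between $\underline\phi^N$ and $\bar\phi^N$ in its preference for larger actions. We start from an immediate consequence of Assumptions 3 and 4:
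$$\text{if }x\preceq y,\text{ then }f_e^y(i,k)-f_e^x(i,k)\text{ is independent of }i\text{ and increasing in }k.\tag{3.1}$$

**3.1 Lemma.** *Under Assumptions 1–4, if $x\preceq y$ and $e\in F$, then $T_ex\preceq T_ey$.*

**Proof.** Drop the subscript $e$ and fix $i<i'$. Choose $k\in D_i$ and $k'\in D_{i'}$ with $Ty(i)=f^y(i,k)$ and $Tx(i')=f^x(i',k')$. If $k\le k'$, then by (3.1),
$$Ty(i)-Tx(i)\le f^y(i,k)-f^x(i,k)\le f^y(i',k')-f^x(i',k')\le Ty(i')-Tx(i').$$
If $k>k'$, then both actions are feasible in both states by Assumption 1, and Assumptions 2 and 3 give
$$Tx(i')-Tx(i)\le\rho(i',k')-\rho(i,k')\le\rho(i',k)-\rho(i,k)\le Ty(i')-Ty(i).$$
In either case $(Ty-Tx)(i)\le(Ty-Tx)(i')$. $\square$

**3.2 Lemma.** *Under Assumptions 1–6, if $\theta\in\Phi^N(\phi)$ and $i\in S$, then the functions*
$$f(\theta;i,\cdot)-\underline f^N(i,\cdot)\qquad\text{and}\qquad\bar f^N(i,\cdot)-f(\theta;i,\cdot)$$
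*are increasing on $D_i$.*

**Proof.** Put $x_n=T_{\theta_2}\cdots T_{\theta_n}\underline w$ for $n\ge1$. Assumption 6 gives $\underline w\preceq T_{\theta_{n+1}}\underline w$, so $x_n\preceq x_{n+1}$ by repeated use of Lemma 3.1. By (2.1), $x_n\to v(\theta^{(2)})$, and therefore $x_N\preceq v(\theta^{(2)})$. Since $\underline f^N=f_{\theta_1}^{\,x_N}$ by (2.2), the first claim follows from (3.1). For the second, replace $\underline w$ by $\bar w$ and reverse each $\preceq$. $\square$

## 4. Solution and Forecast Horizons

We can now decide whether any given $N$ is a forecast horizon.

**4.1 Theorem.** *Under Assumptions 1–6, the following hold for every $\phi\in\Phi$ and $N\ge1$.*

*(i) If $N$ is a forecast horizon, then $\bar\lambda^N\le\underline\gamma^N$.*

*(ii) If $\bar\lambda^N\le\underline\gamma^N$, then both of these policies belong to $\Omega_1(\theta)$ for every $\theta\in\Phi^N(\phi)$. In particular, $N$ is a forecast horizon.*

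*(iii) If, in addition, either part of Assumption 7 holds, then*
$$\bigcap_{\theta\in\Phi^N(\phi)}\Omega_1(\theta)=\{d\in D:\bar\lambda^N\le d\le\underline\gamma^N\}.$$

**Proof.** (i) A policy $d$ that is optimal for all of $\Phi^N(\phi)$ is optimal for $\bar\phi^N$ and for $\underline\phi^N$. Hence $\bar\lambda^N\le d\le\underline\gamma^N$.

(ii) Fix $\theta\in\Phi^N(\phi)$ and $i\in S$, and abbreviate $f(\theta;i,\cdot)$, $\underline f^N(i,\cdot)$, $\bar f^N(i,\cdot)$ to $f$, $\underline f$, $\bar f$. Suppose that $a$ maximizes $\bar f$, that $b$ maximizes $\underline f$, and that $a\le b$. By Lemma 3.2,
$$\begin{aligned}
f(k)-f(b)&\le\underline f(k)-\underline f(b)\le0&&\text{for }k\le b,\\
f(k)-f(a)&\le\bar f(k)-\bar f(a)\le0&&\text{for }k\ge a.
\end{aligned}\tag{4.1}$$
Taking $k=a$ in the first line and $k=b$ in the second gives $f(a)=f(b)$. Every $k\in D_i$ is covered by one of the two lines, so $a$ and $b$ both maximize $f$. Now take $a=\bar\lambda^N(i)$ and $b=\underline\gamma^N(i)$.

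(iii) The inclusion $\subseteq$ was shown in (i). Conversely, let $\bar\lambda^N\le d\le\underline\gamma^N$. Applying (ii) to $\underline\phi^N$ and $\bar\phi^N$, we see that $\bar\lambda^N(i)$ and $\underline\gamma^N(i)$ both maximize $\underline f$ and both maximize $\bar f$. If $\underline f$ is concave, then $d(i)$ maximizes it too, and the argument of (ii) applies with $a=\bar\lambda^N(i)$ and $b=d(i)$. If $\bar f$ is concave, it applies with $a=d(i)$ and $b=\underline\gamma^N(i)$. $\square$

**Remark.** Assumption 7 cannot be deleted from (iii). Take a single state and a single period forecast, with actions $0,1,2$ paying $1,0,1$. Assumptions 1–6 hold, $\bar\lambda^N=0$ and $\underline\gamma^N=2$, but action $1$ is not optimal.

The procedure of CSSG reads as follows.

### FORECAST HORIZON ALGORITHM

**INITIALIZE:** Compute $\underline w$ and $\bar w$, each the value of a finite stationary discounted MDP, and begin with $N=1$.

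**ITERATE:** Obtain $\underline\gamma^N$ and $\bar\lambda^N$ from $\phi_1,\dots,\phi_N$ by the backward recursions (2.2).

**TERMINATE:** Return $N$ and the two policies if $\bar\lambda^N\le\underline\gamma^N$. If not, increase $N$ by one and repeat the preceding step.

The next statement contains Theorems 6.6 and 6.7 of CSSG.

**4.2 Corollary.** *Under Assumptions 1–6, the set $\mathbb N(\phi)=\{N:\bar\lambda^N\le\underline\gamma^N\}$ is exactly the set of forecast horizons for $\phi$. Thus it is nonempty, and the algorithm terminates, if and only if $\phi$ is well-posed. The algorithm then returns the least forecast horizon. If either part of Assumption 7 also holds and $N\in\mathbb N(\phi)$, then every policy $d$ with $\bar\lambda^N\le d\le\underline\gamma^N$ is first-period optimal for every $\theta\in\Phi^N(\phi)$.*

**Proof.** The first assertion is Theorem 4.1(i) and (ii), and the last is Theorem 4.1(iii). The algorithm tests $N=1,2,\dots$ in turn for membership in $\mathbb N(\phi)$, and each test is a finite computation. $\square$

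This completes the proof of the main theorem. The existence of solution horizons (Theorem 6.2 of CSSG) was not needed for it, but follows quickly.

**Definition (solution horizon).** *The integer $M$ is a solution horizon for $\phi$ if there are $\nu\in\mathbb R^S$ and $d\in D$ such that, for every $N\ge M$, the policy $d$ is first-period optimal in the $N$-period problem with data $\phi_1,\dots,\phi_N$ and salvage vector $\nu$.*

**4.3 Corollary.** *Under Assumptions 1–6, every forecast horizon is a solution horizon. Moreover, every $\phi\in\Phi$, well-posed or not, has a solution horizon whose policy $d$ lies in $\Omega_1(\phi)$.*

**Proof.** Take $\nu=\underline w$. The first claim holds because $\underline\phi^N\in\Phi^M(\phi)$ for $N\ge M$. For the second, the first line of (4.1) holds for any maximizer $b$ of $\underline f$. With $\theta=\underline\phi^{N+1}$ and $b=\underline\gamma^N(i)$, it shows that $\underline\gamma^{N+1}\ge\underline\gamma^N$. As $D$ is finite, $\underline\gamma^N$ equals a fixed policy $d$ for all large $N$. Finally, $\underline f^N\to f(\phi;\cdot,\cdot)$ by (2.1) and (2.2), so $d\in\Omega_1(\phi)$. $\square$

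## 5. Application to Asset Selling

We take up the asset selling model of CSSG. The states are the offers $0,\dots,g$, where $g\ge1$, together with a state $g+1$ meaning that the asset has been sold. The set $F$ consists of all pairs $e=(q,h)$, where $q$ is a distribution on $\{0,\dots,g\}$ and $h\ge0$. Rejecting an offer (action $0$) costs $h$ and brings a new offer drawn from $q$. Accepting offer $i$ (action $1$) pays $i$ and leads to $g+1$. In that state only action $1$ is available, and it pays nothing. Assumptions 1–4 are immediate, and Assumption 7 is vacuous because no state has three actions.

For $c\in\mathbb R$, define $x_c(i)=\max(i,c)$ for $i\le g$, and $x_c(g+1)=0$. Then
$$T_ex_c=x_{t_e(c)},\qquad\text{where }t_e(c)=-h+\alpha\sum_{j=0}^gq(j)\max(j,c)$$
is the value of rejecting. Also, $x_{c'}\preceq x_c$ whenever $c\le c'\le g$.

Let $\bar e$ offer $0$ with certainty and have $h=1$, and let $\underline e$ offer $g$ with certainty and have $h=0$. The vectors $x_0$ and $x_{\alpha g}$ are fixed by $T_{\bar e}$ and $T_{\underline e}$ respectively, so (2.1) gives $\bar w=x_0$ and $\underline w=x_{\alpha g}$. Assumption 6 follows, because $t_e(c)\le\alpha g$ for $c\le g$, and $x_c=x_0$ for $c\le0$. Put
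$$c_N^-=t_{\phi_1}\circ\cdots\circ t_{\phi_N}(0),\qquad c_N^+=t_{\phi_1}\circ\cdots\circ t_{\phi_N}(\alpha g).$$

**5.1 Theorem.** *For an asset selling forecast $\phi\in\Phi$, the integer $N$ is a forecast horizon if and only if no offer $i\in\{0,\dots,g\}$ satisfies $c_N^-<i<c_N^+$.*

**Proof.** For $i\le g$, we have $\bar\lambda^N(i)=1$ exactly when $i>c_N^-$, and $\underline\gamma^N(i)=0$ exactly when $i<c_N^+$. Both policies equal $1$ at $g+1$. Apply Theorem 4.1. $\square$

We return to the problems of section 1, where $g=2$ and $\alpha=3/4$. In both, $t(1)=1$, so the optimal value is $x_1$ and there is a tie at the offer $1$.

In problem A, $t(c)=(c+3)/4$ on $[0,1]$ and $t(c)=(c+1)/2$ on $[1,2]$. Hence
$$c_N^-=1-4^{-N}<1<1+2^{-N-1}=c_N^+\qquad\text{for every }N,$$
and A is not well-posed. In problem B, $c_1^-=1$ and $c_1^+=19/16$, so $N=1$ is a forecast horizon.

**Remark.** The example presented as not well-posed in section 1 of the 2005 manuscript of CSSG has the same form as B: the only offers are $1$ and $2$, and there is a tie at $1$. For any such instance, $c_1^-=t(0)=t(1)=1$ and $c_1^+<2$, so it is in fact well-posed. Problem A can serve in its place, and their main theorem is unaffected.
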